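# Certifying the Average Clustering Coefficient of a Network from Its Size and a Short Crawl

Claude

*Autonomous unpublished manuscript*

Random walk estimates of social network measures come with guarantees that depend on the mixing time, which a crawler does not know. This work shows that knowledge of the number of nodes can take its place. Given the size $n$ and friend-list access from one seed, our crawler stops by itself with a confidence interval of length $\epsilon$ for the network average clustering coefficient, or for the average of any observable node attribute with values in $[0,1]$. The interval is valid on every connected undirected graph. If the graph has relaxation time $\tau$ and average degree $d$, neither of which is given, the number of distinct nodes queried is, with high probability and up to polylogarithmic factors, at most

$$\min\Big\{n,\ \frac{\tau}{\epsilon}\sqrt{\frac{n}{\tau+d}}+\frac{\tau d}{\epsilon^2}\Big\}.$$

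When $n$ is unknown, the same method gives a running size estimate that, with high probability, never exceeds $n$ and reaches $(1-\epsilon)n$ within this budget. We prove that the bound is worst-case optimal for both tasks, among all adaptive crawlers, whenever $\epsilon$ and $d/n$ are below an absolute constant. In contrast, certifying the global clustering coefficient takes $\Omega(n)$ queries even on some bounded-degree expanders of known size.

Additional Key Words and Phrases: Confidence interval, random walk, clustering coefficient, network size, query complexity

## 1. INTRODUCTION

A large social network is usually measured from the outside, by requesting one friend list at a time. Katzir and Hardiman [2015] showed how a random walk through this interface estimates the two clustering coefficients and the number of users. Their aim was to do so without prior knowledge of the network.

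The guarantees for such estimators do require prior knowledge, namely a bound on the mixing time. A walk confined to one community settles on a stable value, and nothing in that value reveals that the other communities were missed. A practitioner therefore cannot tell when to stop, or whether to believe the error bars.

Katzir and Hardiman also remark that some networks publish their size. They treat size and clustering as separate problems. We use the first to certify the second. Weighted collisions give a lower confidence bound on the sum $\sum_v c_v$ of the local clustering coefficients, and this bound holds however badly the walk mixes. They give another for $\sum_v(1-c_v)$. The two sums add up to $n$. Once the two bounds add up to nearly the published size, both must be nearly tight.

To state the cost, let $\tau$ be the relaxation time and $d$ the average degree, and write

$$Q(n)=Q(n,\tau,d,\epsilon)\triangleq\min\Big\{n,\ \frac{\tau}{\epsilon}\sqrt{\frac{n}{\tau+d}}+\frac{\tau d}{\epsilon^2}\Big\}.$$

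For bounded average degree this is of order $\min\{n,\sqrt{n\tau}/\epsilon\}$. Throughout, graphs are connected and undirected, and cost is the number of distinct friend lists requested.

This article makes three contributions.

The first and principal one is a self-stopping crawler that is given $n$ and certifies the network average clustering coefficient to within $\epsilon$ using $\tilde O(Q(n))$ queries (Theorem 4.8). Slow mixing delays this crawler but does not invalidate its answer. If the published size $N$ overstates $n$, the interval remains valid, and its length falls to at most $\epsilon+1-n/N$.

The second is a size estimator that uses no information about the graph. With high probability it never overshoots, and it is $\epsilon$-accurate after $\tilde O(Q(n))$ queries (Theorem 5.1).

The third is a set of lower bounds for arbitrary adaptive crawlers. For small enough $\epsilon$ and $d/n$, both tasks need $\Omega(Q(n))$ queries in the worst case, and size estimation needs them even if $\tau$ and $d$ are known up to constants (Theorem 6.2). Thus certifying average clustering and estimating size have the same query complexity, up to polylogarithmic factors. Sublinear certification is impossible without information on the size. For the global clustering coefficient it is impossible in the worst case even with the exact size (Theorem 6.3).

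Section 2 reviews earlier work and Section 3 fixes the model. Section 4 develops the certified estimator, and Section 5 applies it to network size. Section 6 gives the lower bounds and Section 7 concludes. Two technical lemmas are proved in the appendices.

## 2. BACKGROUND AND PRIOR WORK

Random walk estimators for the network average clustering coefficient appear in Ribeiro and Towsley [2010] and Katzir and Hardiman [2015]. When the mixing time $\tau_{mix}$ is known, Chierichetti and Haddadan [2018] showed that order $\tau_{mix}d/\epsilon^2$ queries are sufficient for the average of a bounded attribute, and necessary over a wide range of parameters.

Katzir et al. [2011] estimate size from collisions among $O(1/\|\pi\|_2+d)$ samples of the stationary distribution $\pi$, at constant accuracy. Each sample costs a mixing time, so the worst-case cost is about $\tau(\sqrt n+d)$. Kurant et al. [2012] also exploit friend lists, and Katzir and Hardiman [2015] unify the two approaches by giving each collision a weight. Beretta and Tětek [2022] showed that inverse weights estimate a sum from $O(\sqrt n/\epsilon)$ exact proportional samples, and that this is optimal.

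Kanade et al. [2017] asked whether the mixing-time factor is needed, and what the complexity is when a query returns a whole friend list. Ben-Hamou et al. [2018] estimate size to constant accuracy in order

$$\min\big\{\tau^{3/4}\sqrt{|E|/d_{\min}},\ \tau^{5/6}\sqrt n\big\}+t_{unif}\,d$$

steps, where $t_{unif}$ is the uniform mixing time. This is optimal for algorithms that only observe trajectories and pay for every step. For general crawlers, Chierichetti and Haddadan proved a lower bound of order $\tau_{mix}d$. Theorems 5.1 and 6.2 close the gap for friend-list queries in terms of $n,\tau,d,\epsilon$. In particular, the correct power of $\tau$ on sparse graphs is $1/2$. These are worst-case statements, and estimators adapted to heavy-tailed degrees can do better on particular graphs.

The closest earlier work concerns stopping without a known mixing time. For regular graphs of known size, Benjamini and Morris [2007] count collisions to detect that a walk is within $\epsilon$ of uniform, using $\tilde O(\tau\sqrt n/\epsilon^2)$ steps. The idea is related to the expansion tester of Goldreich and Ron [2000]. Given the number of edges, Ben-Hamou et al. [2018] estimate the $\ell_2$ mixing time $t$ from the seed in $\tilde O(t^{3/4}\sqrt{|E|})$ steps at constant accuracy. They also rule out sublinear self-stopping without side information. The principle that few collisions certify a well-spread sample comes from these works. Our result needs only the number of nodes, allows arbitrary degrees, and has the optimal dependence on all four parameters.

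We borrow several other ideas. Random landmarks were used for connectivity by Broder et al. [1994] and, as distinguished points, for collision search by van Oorschot and Wiener [1999]. Lemma 4.1 is a form of Kac's return-time identity, which also underlies the random tours of Massoulié et al. [2006]. Our collision weights are randomized versions of the inverse weights of Beretta and Tětek. The hard instances adapt the stars of Chierichetti and Haddadan, the expanders of gadgets of Ben-Hamou et al., and the hidden component of Kanade et al.

## 3. PRELIMINARIES AND NOTATIONS

Let $G=(V,E)$ be a simple connected undirected graph with $n\ge2$ nodes. Node $v$ has neighbor set $A_v$ and degree $d_v$. Put $D=\sum_v d_v$, $d=D/n$ and $\pi(v)=d_v/D$.

*Definition 3.1.* A *crawler* starts with the ID of an arbitrary seed node. It may query any ID $v$ it has seen, and receives the IDs in $A_v$ together with any data stored at $v$. Its cost is the number of distinct nodes queried. Computation on stored answers is free.

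*Definition 3.2.* Let $l_v$ be the number of edges inside $A_v$. The local clustering coefficient is $c_v=l_v/\binom{d_v}{2}$, with $c_v=0$ if $d_v=1$. The network average and global clustering coefficients are

$$\mathfrak c_l=\frac1n\sum_v c_v,\qquad \mathfrak c_g=\frac{\sum_v l_v}{\sum_v\binom{d_v}{2}}.$$

*Definition 3.3.* An attribute $f:V\to[0,1]$ is *observable* if a known procedure, using its own coins and $O(1)$ queries, returns for any seen node $v$ a value $\hat f(v)\in[0,1]$ with mean $f(v)$. We write $F=\sum_v f(v)$.

The local clustering coefficient is observable. For $d_v\geq 2$, choose $u\in A_v$ uniformly and return $|A_u\cap A_v|/(d_v-1)$, as in Katzir and Hardiman [2015]. The indicator of a degree range or of a profile property is also observable.

*Definition 3.4.* A crawler is *sound* for a measure if, for every connected graph consistent with its input, every assignment of IDs and every seed, the probability that it stops with an interval missing the measure is at most $1/10$.

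Let $P$ be the lazy walk, which stays in place with probability $1/2$ and otherwise moves to a uniform neighbor. Its relaxation time is $\tau=1/(1-\lambda_2)\ge1$, where $\lambda_2$ is the second eigenvalue of $P$. It differs from the total variation mixing time by at most a factor $O(\log n)$. We use two standard facts [Levin et al. 2008]:

$$\Big|\frac{P^t(x,y)}{\pi(y)}-1\Big|\le De^{-t/\tau},\tag{1}$$

$$\tau=\max_{\varphi\text{ nonconstant}}\ \frac{2\min_\mu\sum_v d_v(\varphi(v)-\mu)^2}{\mathcal E(\varphi)},\qquad \mathcal E(\varphi)=\sum_{uv\in E}(\varphi(u)-\varphi(v))^2.\tag{2}$$

We also use Theorem 3.1 of Chung et al. [2012], in the following form. Suppose the $1/8$-mixing time is at most $t$, the walk $(X_k)$ is stationary, and $g:V\to[0,1]$ has mean $\mu$ under $\pi$. Then

$$\Pr\Big[\frac1T\sum_{k<T}g(X_k)>\frac32\mu\Big]\le O(1)\,e^{-\mu T/(288t)}.\tag{3}$$

The notation $\tilde O$ hides a fixed power of $\log(N/(\epsilon\delta))$, where $\delta$ is the failure probability and $N$ is the size bound (or $n$, if none is given).

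Table I. Summary of Notations

| Symbol | Meaning |
|---|---|
| $N$ | upper bound on $n$ given to the crawler |
| $\Lambda,\ \rho$ | landmark set and its density |
| $\gamma$ | conductance of an edge touching a landmark |
| $t,\ B,\ T$ | lengths of the burn-in, landmark search and scoring walks |
| $W(a)$ | volume assigned to landmark $a$ |
| $h(a)$ | probability that a draw returns $a$ |
| $\eta,\ \ell$ | internal accuracy $\eta\le1/100$, and $\ell=\ln(N/\eta)$ |

## 4. CLUSTERING COEFFICIENT CERTIFICATION

We begin with the main observation. Suppose a sampler returns item $a$ with an unknown probability $h(a)$, and that items have volumes $W(a)>0$ and values $z(a)\ge0$. For any $\lambda>0$, put $r(a)=\lambda h(a)/W(a)$. Since $r(2-r)\le1$,

$$\frac1\lambda\sum_aW(a)z(a)\ \ge\ 2\sum_ah(a)z(a)-\lambda\sum_a\frac{h(a)^2z(a)}{W(a)}.$$

The first sum on the right is the mean of a sample, and the second is a weighted collision rate. The inequality holds for every sampler, and it is nearly tight when $r\approx1$.

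If the items were nodes, we would need about $\sqrt n/\epsilon$ samples. We instead use about $n/(\tau+d)$ landmarks, chosen so that reaching one costs little more than mixing does.

### 4.1. Landmarks and Their Volumes

Fix positive integers $t,B,T$ and numbers $\rho\in(0,1]$ and $\gamma\ge1$. Each node belongs to the landmark set $\Lambda$ independently with probability $\rho$. Its coin is tossed when its ID is first seen.

Give an edge conductance $\gamma$ if it has an endpoint in $\Lambda$, and conductance 1 otherwise. Let $\tilde d_v\ge d_v$ be the total conductance at $v$. Let $\tilde P$ be the lazy walk that chooses edges in proportion to conductance. It is reversible with respect to $\tilde d$, and a step from $v$ requires only the list $A_v$.

For a $\tilde P$-walk, let $H=\min\{k\ge0:X_k\in\Lambda\}$. For $a\in\Lambda$ define

$$p(y,a)=\Pr\nolimits_y[H<B,\ X_H=a],\qquad W(a)=\sum_y d_y\,p(y,a).$$

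Then $W(a)\ge d_a>0$ and $\sum_aW(a)\le D$. We use two subroutines.

**Draw.** Take $t$ steps of $P$ from the seed, and start a $\tilde P$-walk at the node reached. Return $X_H$ if $H<B$, and return $\bot$ otherwise. Landmark $a$ is returned with probability

$$h(a)=\sum_yP^t(\text{seed},y)\,p(y,a).$$

**Probe$(a)$.** Repeat the following trial until it accepts.

1. Choose $U$ uniformly in $\{0,\dots,B-1\}$.
2. Run $\tilde P$ from $a$ for $U$ steps, rejecting at once if $X_k\in\Lambda$ for some $k\ge1$.
3. Accept $y=X_U$ with probability $d_y/\tilde d_y$.

Return the accepted node $y$ and the number $Y=(\text{number of trials})/(B\tilde d_a)$.

LEMMA 4.1. *Probe$(a)$ returns $y$ with probability $d_yp(y,a)/W(a)$. Moreover, $\mathrm E[Y]=1/W(a)$ and $\mathrm E[Y^2]\le2/W(a)^2$.*

PROOF. Reversing paths gives, for every $k\ge0$,

$$\tilde d_a\Pr\nolimits_a[X_1,\dots,X_k\notin\Lambda,\ X_k=y]=\tilde d_y\Pr\nolimits_y[H=k,\ X_H=a].\tag{4}$$

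Hence a trial accepts $y$ with probability $d_yp(y,a)/(B\tilde d_a)$. The number of trials is geometric with success probability $W(a)/(B\tilde d_a)$, and all three claims follow. □

### 4.2. Weighted Collisions

A *batch* consists of $K\ge2$ independent draws $a_1,\dots,a_K$. For each $a_i\ne\bot$, obtain $Y_i$ from an independent Probe$(a_i)$ and set

$$\omega_i=\frac{Y_i\,|\{j\ne i:a_j=a_i\}|}{K(K-1)}.$$

If $a_i=\bot$, set $\omega_i=0$.

LEMMA 4.2. *Fix $\Lambda$. Let $w:\Lambda\to[0,\infty)$ satisfy $w(a)h(a)/W(a)\le\kappa$ for all $a$. Then*

$$\mathrm E\Big[\sum_i\omega_iw(a_i)\Big]=\sum_a\frac{w(a)h(a)^2}{W(a)},\qquad \mathrm{Var}\Big[\sum_i\omega_iw(a_i)\Big]\le8\kappa^2\Big(\frac1K+\frac{|\Lambda|}{K^2}\Big).$$

PROOF. The sum is the average, over unordered pairs $\{i,j\}$, of

$$\phi_{ij}=1_{\{a_i=a_j\ne\bot\}}\,w(a_i)\,\frac{Y_i+Y_j}{2}.$$

Lemma 4.1 gives the mean, and also $\mathrm E[\phi_{12}^2]\le\sum_a2h(a)^2w(a)^2/W(a)^2\le2\kappa^2|\Lambda|$. Next, for $a_1\ne\bot$,

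$$\mathrm E[\phi_{12}\mid a_1,Y_1]=h(a_1)w(a_1)\,\frac{Y_1+1/W(a_1)}{2}.$$

This has second moment at most $2\kappa^2$, so $\mathrm{Cov}(\phi_{12},\phi_{13})\le2\kappa^2$. Terms with disjoint indices are independent. The variance is therefore at most $\binom K2^{-1}\big(2\kappa^2|\Lambda|+2(K-2)\cdot2\kappa^2\big)$, which implies the claim. □

The attribute enters through a third subroutine, which depends on a number $\lambda>0$.

**Score$(a)$.** Obtain $y$ from a fresh Probe$(a)$, and run a $P$-walk $x_0=y,x_1,\dots,x_{T-1}$. Return

$$Z=\frac{\lambda}{NT}\sum_{k<T}\frac{\hat f(x_k)}{d_{x_k}}\quad\text{if}\quad\frac{\lambda}{NT}\sum_{k<T}\frac1{d_{x_k}}\le4,$$

and return $Z=0$ otherwise. The score of $\bot$ is 0.

Thus $Z\in[0,4]$. Let $z(a)$ be the mean of Score$(a)$, and let $\mathrm E_y[Z]$ be the mean when the scoring walk starts at $y$. By Lemma 4.1 and the stationarity of $\pi$,

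$$\sum_aW(a)z(a)=\sum_yd_y\Big(\sum_ap(y,a)\Big)\mathrm E_y[Z]\le D\,\mathrm E_\pi[Z]\le\frac{\lambda F}{N}.\tag{5}$$

No mixing assumption is used in Equation (5).

*Definition 4.3.* Let $C_0$ be a large absolute constant, and put

$$K=\big\lceil C_0(\sqrt{\rho N}/\eta+1/\eta^2)\big\rceil,\qquad M=\lceil C_0/\eta^2\rceil.$$

A *run* with parameters $(t,\rho,\gamma,B,T)$ chooses $\Lambda$ and then proceeds as follows.

1. Take a batch and set $\lambda=1/\sum_i\omega_i$. If the sum is 0, output 0 and halt.
2. Take $M$ fresh draws, score each once, and let $\Psi$ be the average score.
3. Take a fresh batch. For each $i$, compute a Poisson$(M\lambda\omega_i)$ number of independent scores of $a_i$. Let $\Phi$ be the total of these scores divided by $M$.
4. Output $\max\{0,\ 2\Psi-\Phi-3\eta\}$.

A run terminates with probability 1 on every graph.

LEMMA 4.4. *For every connected graph with $n\le N$ and every choice of parameters, a run outputs at most $F/N$ with probability at least $0.98$.*

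PROOF. With probability at least $0.99$ we have $|\Lambda|\le100\rho N$. Condition on such a set $\Lambda$ and on $\lambda$. Put

$$r(a)=\lambda h(a)/W(a),\qquad\theta(a)=\min\{1,2/r(a)\},$$

with $\theta(a)=1$ when $r(a)=0$. For the analysis only, define $\Phi'\le\Phi$ by multiplying each score of $a_i$ in Step 3 by $\theta(a_i)$.

Given the batch, $\Phi'$ has mean $\sum_i\omega_iw(a_i)$ with $w=\lambda\theta z$, and variance at most $(16/M)\sum_i\lambda\omega_i\theta(a_i)$. The latter has expectation $(16/M)\sum_ah(a)r(a)\theta(a)\le32/M$. Lemma 4.2 applies to $w$ with $\kappa=8$. Hence

$$\mathrm E[\Phi']=\sum_ah(a)z(a)\min\{r(a),2\},\qquad\mathrm{Var}[\Phi']\le\frac{32}M+512\Big(\frac1K+\frac{100\rho N}{K^2}\Big).$$

Also $\mathrm E[\Psi]=\sum_ah(a)z(a)$ and $\mathrm{Var}[\Psi]\le4/M$. For large $C_0$, both variances are at most $\eta^2/200$. By Chebyshev's inequality, with probability at least $0.99$,

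$$\big|2\Psi-\Phi'-\mathrm E[2\Psi-\Phi']\big|\le3\eta.\tag{6}$$

Finally, $r(2-\min\{r,2\})\le1$ for all $r\ge0$, so Equation (5) gives

$$\mathrm E[2\Psi-\Phi']=\sum_a\frac{W(a)z(a)}{\lambda}\,r(a)\big(2-\min\{r(a),2\}\big)\le\frac FN.\tag{7}$$

Since $\Phi\ge\Phi'$, the lemma follows. □

### 4.3. Accuracy and Cost

We now show that one choice of parameters makes a run both accurate and cheap. Let $t$ be the smallest power of two that is at least $4\tau\ell$. By Equation (1) and $D\le N^2$,

$$\frac{P^t(x,y)}{\pi(y)}\in[1-\eta,1+\eta],\qquad\text{and hence}\qquad\frac{D\,h(a)}{W(a)}\in[1-\eta,1+\eta].\tag{8}$$

Let $\nu=1-\sum_aW(a)/D$ be the fraction of the volume that is assigned to no landmark.

LEMMA 4.5. *Suppose $t\le n/2$ and $n\le N$. There are powers of two $1/\rho$, $\gamma$ and $B$, each at most $O(\ell N^3)$, such that $\rho=O(\ell/(\tau+d))$ and, averaging over $\Lambda$:*

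*(a) $\mathrm E[\nu]\le\eta/100$;*

*(b) a draw followed by a probe of its result makes $O(t\ell^3)$ queries in expectation.*

The proof is in Appendix A. When $d\le\tau$, a walk reaches a landmark after about $\tau$ distinct nodes, however many steps this takes. When $d>\tau$, landmarks are spotted in friend lists, and the conductance $\gamma$ pulls the walk toward them.

LEMMA 4.6. *Under the assumptions of Lemma 4.5, use its parameters, and let $T$ be the smallest power of two that is at least $C_1td\ell$, for a large absolute constant $C_1$. With probability at least $0.9$, the run outputs at least $F/N-13\eta$ and makes*

$$O\Big(\ell^5\Big(\frac\tau\eta\sqrt{\frac N{\tau+d}}+\frac{\tau d}{\eta^2}\Big)\Big)\ \text{ queries}.$$

PROOF. By Markov's inequality, with probability at least $0.97$ the set $\Lambda$ has three properties: $|\Lambda|\le100\rho N$; $\nu\le\eta$; and the conditional expected cost in Lemma 4.5(b) is $O(t\ell^3)$. Fix such a set.

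Apply Lemma 4.2 to Step 1 with $w=D$ and $\kappa=2$. By Equation (8), $D\sum_i\omega_i$ has mean in $[(1-\eta)^3,(1+\eta)^2]$ and variance at most $\eta^2/200$. Thus $|D/\lambda-1|\le4\eta$ with probability at least $0.99$. Fix such a $\lambda$. Then $|r(a)-1|\le7\eta$ for every $a$. Consequently $\Phi'=\Phi$ and $r(a)(2-r(a))\ge1-49\eta^2\ge1-\eta$.

Next we bound the effect of the cutoff in Score. The function $1/d_v$ has mean $1/d$ under $\pi$, and $\lambda/N\le2d$. So the cutoff applies only if the average of $1/d_{x_k}$ exceeds $2/d$. By Equation (3), this has probability at most $\eta/(2N)$ for a stationary walk when $C_1$ is large. The score before the cutoff is at most $2d\le2N$. Therefore $\mathrm E_\pi[Z]\ge\lambda F/(ND)-\eta$.

Since $Z\le4$, the equality in Equation (5) now gives

$$\sum_aW(a)z(a)\ge D\big(\mathrm E_\pi[Z]-4\nu\big)\ge\frac{\lambda F}N-5\eta D.$$

The equality in Equation (7) yields $\mathrm E[2\Psi-\Phi]\ge F/N-7\eta$. By Equation (6), the output is at least $F/N-13\eta$ with probability at least $0.99$.

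Step 1 has expected cost $O(Kt\ell^3)$. In Step 3, the expected number of scores of landmark $a$ is $Mh(a)r(a)\le2Mh(a)$. So Steps 2 and 3 have expected cost $O((K+M)t\ell^3+MT)$. Each of these two costs exceeds 100 times its mean with probability at most $0.01$. Substituting the parameters gives the stated bound, and the failure probabilities total at most $0.07$. □

### 4.4. Removing the Parameters

The good parameters depend on the unknown graph. Lemma 4.4 holds for all parameters, so we can try them all and keep the best answer.

PROPOSITION 4.7. *Let $f$ be observable and $\epsilon,\delta\in(0,1/2)$. There is a crawler that, given $N,\epsilon,\delta$, maintains a nondecreasing number $L_f$ with the following property. On every connected graph with $n\le N$, with probability at least $1-\delta$, we have $L_f\le F/N$ at all times, and $L_f\ge F/N-\epsilon$ after $\tilde O(Q(N))$ queries.*

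PROOF. Set $\eta=\epsilon/100$. Let each of $t,1/\rho,\gamma,B,T$ range over the powers of two from 1 to a large constant times $\ell N^3$. There are $O(\ell^5)$ combinations. For each, start an odd number $k=\Theta(\log(\ell/\delta))$ of independent runs. Also start one breadth-first search. These processes take turns, and a turn ends when the process has requested one node new to it or has finished.

For each combination, take the median of its outputs, counting unfinished runs as 0. Let $L_f$ be the largest median. If the search exhausts the graph, compute $F$ exactly and raise $L_f$ to at least $F/N$.

By Lemma 4.4, Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ no combination has a majority of outputs above $F/N$. Then $L_f\le F/N$ throughout.

Suppose the value of $t$ in Section 4.3 is at most $n/2$. The combination in Lemma 4.6 is then on the list. With probability at least $1-\delta/2$, a majority of its runs satisfy that lemma, and taking turns multiplies their cost by $O(k\ell^5)$. Otherwise $n\le16\tau\ell$, so $n=O(\ell\,Q(N))$ and the search suffices. The search also supplies the first term of the minimum defining $Q$. □

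THEOREM 4.8. *Let $f$ be observable, for example $f(v)=c_v$, and let $\epsilon,\delta\in(0,1/2)$. There is a crawler that, given only $N,\epsilon,\delta$, maintains a shrinking interval such that, on every connected graph with $n\le N$, with probability at least $1-\delta$:*

*(a) the interval contains $\frac1n\sum_vf(v)$ at all times;*

*(b) its length is always at least $1-n/N$, and is at most $1-n/N+\epsilon$ after $\tilde O(Q(N))$ queries.*

*In particular, given $N=n$, it can stop once the length is at most $\epsilon$. With probability at least $1-\delta$ it then returns a correct interval after $\tilde O(Q(n))$ queries.*

PROOF. Run Proposition 4.7 for $f$ and for $1-f$ in alternation, with accuracy $\epsilon/2$ and failure probability $\delta/2$. Report $[L_f,\ 1-L_{1-f}]$. Part (a) holds because

$$L_f\le\frac FN\le\frac Fn,\qquad L_{1-f}\le\frac{n-F}N\le1-\frac Fn.$$

Part (b) holds because $L_f+L_{1-f}$ never exceeds $n/N$ and reaches $n/N-\epsilon$ within the stated budget. □

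The only fact taken on trust is that $N$ does not understate the size. By part (b), an interval of length $\epsilon$ also confirms that $n\ge(1-\epsilon)N$, so the same crawl audits the published figure for inflation.

## 5. NETWORK SIZE ESTIMATION

A lower bound on the size needs no published figure. We apply Proposition 4.7 with $f\equiv1$ and try every scale $N$.

THEOREM 5.1. *There is a crawler that, given only $\epsilon,\delta\in(0,1/2)$, maintains a nondecreasing estimate $\hat n$ with the following property. On every connected graph, with probability at least $1-\delta$, we have $\hat n\le n$ at all times, and $\hat n\ge(1-\epsilon)n$ after $\tilde O(Q(n))$ queries.*

PROOF. For $j=1,2,\dots$, run a copy of Proposition 4.7 with $f\equiv1$, $N=2^j$, accuracy $\epsilon/2$ and failure probability $\delta/(2j^2)$. Let $L^{(j)}$ be its current value, initially 0. Copy $j$ makes one query in every round whose number is divisible by $j^2$. The first $R$ rounds thus cost at most $2R$ queries. Define

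$$\hat n=\max_j\ 2^j\min\{1,L^{(j)}\}.$$

Terms with $2^j<n$ are below $n$. With probability at least $1-\delta$, Proposition 4.7 holds for all copies with $2^j\ge n$, and their terms are then at most $n$. The copy with $n\le2^j<2n$ reaches $n-2^j\epsilon/2\ge(1-\epsilon)n$ within $j^2\cdot\tilde O(Q(n))$ rounds. □

This crawler does not know when it has become accurate. Its current value is nevertheless a valid lower confidence bound whenever it is stopped.

## 6. LOWER BOUNDS

Let $\mathcal G(n,\tau,d)$ be the class of connected graphs with $\Theta(n)$ nodes, average degree $\Theta(d)$ and relaxation time $O(\tau)$, for suitable absolute constants. Changing the arguments of $Q$ by constant factors changes $Q$ by a constant factor. The *view* of a crawler consists of its coins, its queries and their answers.

LEMMA 6.1. *There is an absolute constant $c>0$ such that the following holds for all $\tau\ge1$, $1\le d\le cn$ and $0<\epsilon\le c$. There are random bipartite graphs $G_0,G_1$, with seeds and IDs, such that:*

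*(a) their sizes $n_0,n_1$ are fixed, $n_1\ge n_0/2$, and $n_0-n_1\ge\max\{4,4\epsilon n_0\}$;*

*(b) each lies in $\mathcal G(n,\tau,d)$ with probability at least $0.99$;*

*(c) for any crawler making at most $cQ(n)$ queries, the views on $G_0$ and $G_1$ have total variation distance at most $0.1$.*

The proof is in Appendix B.

### 6.1. Network Average Clustering Coefficient and Size

THEOREM 6.2. *There is an absolute constant $c>0$ such that the following holds for all $\tau\ge1$, $1\le d\le cn$ and $0<\epsilon\le c$.*

*(a) Consider any crawler that is given the exact number of nodes and is sound for $\mathfrak c_l$. On some seeded graph in $\mathcal G(n,\tau,d)$, it returns an interval of length at most $\epsilon$ within $cQ(n)$ queries with probability less than $1/2$.*

*(b) No crawler making at most $cQ(n)$ queries estimates the size of every graph in $\mathcal G(n,\tau,d)$ within a factor $1\pm\epsilon$ with probability at least $2/3$.*

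PROOF. For (b), note that $(1+\epsilon)n_1<(1-\epsilon)n_0$. Such a crawler would distinguish $G_0$ from $G_1$ with advantage at least $0.32$, contradicting Lemma 6.1(c).

For (a), form $G_2$ from $G_1$ by adding a clique on $n_0-n_1$ new nodes and joining it by one edge to a uniformly random node of $G_1$. Both $G_0$ and $G_2$ have $n_0$ nodes, while

$$\mathfrak c_l(G_0)=0,\qquad\mathfrak c_l(G_2)\ge\frac{n_0-n_1-1}{n_0}\ge3\epsilon.$$

With $q$ queries, the views on $G_1$ and $G_2$ agree unless the attachment node is queried. This has probability at most $q/n_1$, which is at most $0.01$ for $q=cQ(n)$ and small $c$.

Suppose (a) fails. By soundness, on $G_0$ the crawler returns within $q$ queries an interval of length at most $\epsilon$ containing 0, with probability at least $0.99\cdot0.4$. On $G_2$ the same event then has probability at least $0.28$, and such an interval is wrong. Since $G_2$ is connected with probability at least $0.99$, soundness bounds this probability by $0.11$, a contradiction. □

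### 6.2. Global Clustering Coefficient and Unknown Size

The two clustering coefficients have nearly identical random walk estimators [Katzir and Hardiman 2015]. They behave very differently under certification.

THEOREM 6.3. *(a) Consider any crawler that is given the exact size and is sound for $\mathfrak c_g$. For infinitely many $n$ there is a seeded $n$-node graph, with maximum degree at most 6 and relaxation time $O(1)$, on which it needs $\Omega(n)$ queries to return an interval of length at most $0.9$ with probability $1/2$.*

*(b) Consider any crawler that is given no information on the size and is sound for $\mathfrak c_l$. On every connected $n$-node graph, it needs more than $n/10$ queries to return an interval of length at most $0.9$ with probability $1/2$.*

PROOF. For (a), use the graphs of Appendix B.2 with $\tau=1$, $d=3$ and $\Delta=\lceil m_0^{0.4}\rceil$. Here $m_0=\Theta(n_0)$. By Equation (11), the views after $c'n_0$ queries have distance $0.01+o(1)$, for a small constant $c'>0$. Form $G_2$ as above. Its clique has $\Theta(n_0^{0.4})$ nodes and contributes $\Theta(n_0^{1.2})$ to both the numerator and the denominator of $\mathfrak c_g$. All other connected triplets number $O(n_0)$. Hence $\mathfrak c_g(G_2)=1-o(1)$, whereas $\mathfrak c_g(G_0)=0$. The argument of Theorem 6.2(a) applies unchanged.

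For (b), choose a uniformly random node of the given graph. Attach to it either a very large clique or a very long path, so that $\mathfrak c_l>0.95$ or $\mathfrak c_l<0.05$, respectively. If (b) fails, then with probability at least $0.4$ the crawler returns an interval of length at most $0.9$ without querying that node. It returns the same interval on both enlarged graphs, and is wrong on at least one of them. The two error probabilities sum to at least $0.4$, contradicting soundness. □

## 7. CONCLUSIONS

Given the number of nodes, a crawler can attach error bars to the network average clustering coefficient that are valid on every connected graph. Up to polylogarithmic factors, the worst-case cost is $Q(n)$ queries, which is also the cost of estimating the size. The global clustering coefficient admits no such guarantee.

The results are theoretical, and we report no experiments. We have not optimized the constants or the logarithmic factors, and the walks may take many more steps on stored data than they make queries.

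## APPENDIX

## A. PROOF OF LEMMA 4.5

Note that $e^{-2\ell}=\eta^2/N^2\le\eta/400$, and that $\nu=\Pr_\pi[H\ge B]$ for the $\tilde P$-walk started from $\pi$. Let $\mathrm{cost}(a)$ be the expected number of distinct nodes queried by Probe$(a)$, given $\Lambda$. By Equation (8), the probe in part (b) is handled by bounding the expectation over $\Lambda$ of

$$S=\sum_{a\in\Lambda}\frac{W(a)}D\,\mathrm{cost}(a).$$

### A.1. The Case $d\le\tau$

Take $\gamma=1$, so that $\tilde P=P$ does not depend on $\Lambda$. Let $\rho$ be the smallest number of the form $2^{-i}$ that is at least $4\ell/t$. Then $\rho\le\min\{1,2/\tau\}$ and $\rho\le 8\ell/t$.

*Choice of $B$.* Write $R_k=\{X_0,\dots,X_{k-1}\}$, and let $b$ be the least integer with $\mathrm E_\pi|R_b|\ge t$. By Equation (8), each node is missed by $R_{2Dt+1}$ with probability at most $(1-1/(2D))^{2D}<1/2$. Since $t\le n/2$, we have $t\le b\le2Dt+1\le N^3$. By minimality, $\mathrm E_\pi|R_b|\le2t$.

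Separating the first $t$ steps and using Equation (8) gives $\mathrm E_x|R_b|\le4t$ for every $x$. Count pairs of visited nodes by the one visited first, and apply the Markov property at its first visit. This gives

$$\mathrm E_\pi|R_b|^2\le2\,\mathrm E_\pi|R_b|\cdot\max_x\mathrm E_x|R_b|\le8t\,\mathrm E_\pi|R_b|\le16t^2.$$

The Paley–Zygmund inequality yields $\Pr_\pi[|R_b|\ge t/2]\ge1/32$. Hence, from any start, a stretch of $2b$ steps visits at least $t/2$ nodes with probability at least $1/33$.

Let $B$ be the smallest power of two that is at least $200\ell b$. It contains at least $66\ell$ such stretches, so $\Pr_\pi[|R_B|<t/2]\le e^{-2\ell}$. Therefore

$$\mathrm E[\nu]=\mathrm E_\pi\big[(1-\rho)^{|R_B|}\big]\le e^{-2\ell}+e^{-\rho t/2}\le\eta/200,$$

which proves (a). Splitting the walk into pieces of length $b$ and using Minkowski's inequality gives

$$\mathrm E_\pi|R_{2B}|^2=O(\ell^2t^2).\tag{9}$$

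In particular, a draw has expected cost $O(\ell t)$.

*Cost of a probe.* Fix $\Lambda$, a landmark $a$ and a node $v\ne a$. Let $\beta$ be the probability that a walk from $a$ reaches $v$ in fewer than $B$ steps and before returning to $a$. Put $\xi=Bd_a\beta/W(a)$. Each trial reaches $v$ with probability at most $\beta$, and the expected number of trials is $Bd_a/W(a)$. By Wald's identity, Probe$(a)$ queries $v$ with probability at most $\min\{1,\xi\}$.

We compare this with a stationary walk. Let $g$ be the expected number of visits to $a$ at times $0,\dots,B-1$ by a walk started at $a$. The strong Markov property gives $\Pr_\pi[a\in R_B]\,g\le2B\pi(a)$. Also $W(a)\le D\Pr_\pi[a\in R_B]$. Hence $g\le2Bd_a/W(a)$, and so $\beta g\le2\xi$.

For a stationary walk, let $J$ count the times $k<B$ at which $X_k=a$ and the walk then reaches $v$ in fewer than $B$ steps, before returning to $a$. Then $\mathrm E[J]=B\pi(a)\beta=\xi W(a)/D$. Whether $k$ is counted is decided by the time of the next return to $a$. From that return on, the expected number of counted times is at most $g\beta$. Thus $\mathrm E[J^2]\le\mathrm E[J](1+2g\beta)\le\mathrm E[J](1+4\xi)$, and

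$$\Pr\nolimits_\pi[a,v\in R_{2B}]\ge\frac{\mathrm E[J]^2}{\mathrm E[J^2]}\ge\frac{W(a)}D\cdot\frac{\xi}{1+4\xi}\ge\frac{W(a)}{5D}\min\{1,\xi\}.$$

The final bound is trivial when $\beta=0$. Summing over $a\in\Lambda$ and $v\ne a$ gives

$$S\le1+5\,\mathrm E_\pi\big[|\Lambda\cap R_{2B}|\cdot|R_{2B}|\big].$$

The walk on the right is independent of $\Lambda$. By Equation (9), $\mathrm E[S]\le1+5\rho\,\mathrm E_\pi|R_{2B}|^2=O(\ell^3t)$. This proves (b).

### A.2. The Case $d>\tau$

Let $\rho$ be the smallest number of the form $2^{-i}$ that is at least $\min\{1,32\ell/d\}$. Let $\gamma=1/\rho$, and let $B$ be the smallest power of two that is at least $60\ell t$.

Call $x$ *heavy* if $d_x\ge d/2$. Heavy nodes have stationary mass at least $1/2$. By Chernoff's bound, a heavy node $x$ has fewer than $\rho d_x/2$ landmark neighbors with probability at most $e^{-2\ell}$. So, except with probability $Ne^{-2\ell}\le\eta/200$, every heavy node has at least that many. In that case $\tilde P(x,\Lambda)\ge1/6$ for every heavy $x\notin\Lambda$.

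For $x,y\notin\Lambda$ we have $\tilde P(x,y)\le P(x,y)$. A path avoiding $\Lambda$ is therefore no more likely under $\tilde P$ than under $P$. By Equation (8), for every $x$,

$$\Pr\nolimits_x[H>t+1]\le P^t(x,\text{not heavy})+\tfrac56P^t(x,\text{heavy})\le1-\tfrac1{13}.$$

There are at least $26\ell$ stretches of $t+1$ steps before time $B$, so $\nu\le e^{-2\ell}$. Together with the exceptional event, this proves (a).

A draw costs at most $t+B$. A trial of Probe$(a)$ queries only nodes $X_k$ with $k<B$ and $X_1,\dots,X_k\notin\Lambda$. By Equation (4), the expected number of such $k$ is $\sum_y\tilde d_yp(y,a)/\tilde d_a$. Wald's identity gives

$$\mathrm{cost}(a)\le\frac B{W(a)}\sum_y\tilde d_y\,p(y,a),\qquad\text{so}\qquad S\le\frac BD\sum_y\tilde d_y.$$

Each edge has expected conductance at most $1+2\rho\gamma=3$. Hence $\mathrm E[S]\le3B=O(\ell t)$, which proves (b). □

## B. PROOF OF LEMMA 6.1

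It suffices to treat $\epsilon\le1/100$ and

$$\tau d/\epsilon^2\le c_1n,\tag{10}$$

where $c_1$ is a small absolute constant. If Equation (10) fails, decrease $\tau$ toward 1 and increase $\epsilon$ toward $1/100$ until equality holds. This is possible because $d\le cn$. The value of $Q$ remains $\Theta(n)$, and a pair of graphs for the new parameters also serves for the old ones.

Changing constants, we take $\tau$ to be an integer and $d$ a multiple of 3. We give one construction for each of the two summands in $Q$, and use the one whose summand is larger.

We need two known facts about expanders. First, simple cubic bipartite graphs with relaxation time $O(1)$ exist with any number $k\ge3$ of nodes per side. For large $k$ a random one has second adjacency eigenvalue $2\sqrt2+o(1)$ or less [Brito et al. 2022], and for bounded $k$ any connected one will do. Second, the union of six independent uniform perfect matchings between two sets of size $m$ has second adjacency eigenvalue at most $2\sqrt5+0.84<6$ with probability $1-o(1)$ [Puder 2015].

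For a multiple $s$ of $d$, take a cubic bipartite expander with $3s/d$ nodes per side. Replace each node by $d/3$ copies and each edge by a complete bipartite graph. Call the result $H_s$. It is $d$-regular, with $s$ left nodes and $s$ right nodes. The replacement adds only zeros to the spectrum of the normalized adjacency matrix. So, by Equation (2), if $\mu$ is the mean of $\varphi$ on $H_s$,

$$d\sum_{x\in H_s}(\varphi(x)-\mu)^2=O(\mathcal E_{H_s}(\varphi)).\tag{$*$}$$

In both constructions, IDs are assigned by a uniformly random injection into one fixed universe of size $n_0$.

We use the following consequence of Pinsker's inequality. Suppose the views are cut off by a stopping rule that fires on $G_0$ with probability at most $0.01$, and the stopped views have Kullback–Leibler (KL) divergence at most $\kappa$. Then the full views have distance at most $0.01+\sqrt{\kappa/2}$. We bound $\kappa$ by the chain rule, using that the divergence between Bernoulli$(p_0)$ and Bernoulli$(p_1)$ is at most $(p_0-p_1)^2/(p_1(1-p_1))$.

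### B.1. The Term $\tau d/\epsilon^2$

Let $s$ be the smallest multiple of $d$ that is at least $n$. Put

$$k_0=\lfloor s/(\tau d)\rfloor,\qquad\Delta=\lceil24\epsilon k_0\rceil,\qquad k_1=k_0-\Delta.$$

By Equation (10), $\epsilon k_0\ge1$, so $\Delta\le25\epsilon k_0\le k_0/4$. To form $G_b$ for $b\in\{0,1\}$, mark a uniformly random set of $k_b$ left nodes of $H_s$ and attach $\tau d$ leaves to each. The seed is a right node.

The size is $n_b=2s+k_b\tau d\in[2s,3s]$, and $n_0-n_1=\Delta\tau d\ge12\epsilon s$. This gives (a). The average degree is $\Theta(d)$. For a leaf $y$ attached to $x$,

$$(\varphi(y)-\mu)^2\le2(\varphi(y)-\varphi(x))^2+2(\varphi(x)-\mu)^2.$$

Summing and using $(*)$ gives

$$\sum_vd_v(\varphi(v)-\mu)^2\le(1+3\tau)\,d\sum_{x\in H_s}(\varphi(x)-\mu)^2+2\mathcal E(\varphi)=O(\tau)\,\mathcal E(\varphi).$$

By Equation (2), this proves (b).

For (c), reveal $H_s$ and its IDs for free. The only informative queries are first queries of left nodes, and each shows whether the node is marked. After $i$ such queries have found $j$ marks, the next finds a mark with probability $p_b=(k_b-j)/(s-i)$.

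Let the budget be $q\le s/400$, and stop when $j>k_0/4$. By Markov's inequality, this happens on $G_0$ with probability at most $4q/s\le0.01$. Before then, $k_1-j\ge k_0/2$ and $p_1\le1/2$. Each query thus contributes $O(\Delta^2/(sk_0))=O(\epsilon^2/(\tau d))$ to the divergence. This proves (c) when $q$ is a small multiple of $\tau d/\epsilon^2$.

### B.2. The Term $(\tau/\epsilon)\sqrt{n/(\tau+d)}$

Let $s$ be the smallest multiple of $d$ that is at least $48\tau$, and let $j=\lceil s/(48\tau)\rceil$. Then $s=\Theta(\tau+d)$ and $j\le s/(24\tau)$. A *community* is a copy of $H_s$ with six *ports*. These are disjoint ordered $j$-tuples of left nodes, chosen uniformly and independently for each community.

Put $m_0=\lfloor n/s\rfloor$ and $m_1=m_0-\Delta$, where $1\le\Delta\le m_0/2$. To form $G_b$, take two sets of $m_b$ communities and six independent uniform perfect matchings between them. Call the matching edges *links*. For a link $uv$ in matching $i$, identify port $i$ of $u$ with port $i$ of $v$, coordinate by coordinate. The seed is a right node of a fixed community.

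Only left nodes are identified, so $G_b$ is simple and bipartite. Its degrees are $d$ and $2d$, and $n_b=2m_b(2s-3j)$.

*Relaxation time.* Let $\mu_u$ be the mean of $\varphi$ on community $u$, let $\mathcal E_u$ be the contribution of its edges to $\mathcal E(\varphi)$, and let $\mu$ be the average of the $\mu_u$. Applying $(*)$ on the $j$ nodes shared across a link $uv$ gives

$$jd\,(\mu_u-\mu_v)^2=O(\mathcal E_u+\mathcal E_v).$$

For large $m_0$, the links form an expander with probability at least $0.99$. In that case $\sum_u(\mu_u-\mu)^2=O\big(\sum_{uv}(\mu_u-\mu_v)^2\big)$. Therefore

$$\sum_xd_x(\varphi(x)-\mu)^2=d\sum_u\sum_{x\in u}(\varphi(x)-\mu_u)^2+2sd\sum_u(\mu_u-\mu)^2=O(1+s/j)\,\mathcal E(\varphi).$$

Since $s/j\le48\tau$, this proves (b).

*Few communities are entered.* Call a community *open* once one of its nodes has been queried. When a community opens, reveal for free the IDs of all nodes in its copy of $H_s$, and expose its six links. For every link between two open communities, also reveal the positions of both ports. This information determines all answers so far.

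Given this information, the unrevealed ports of an open community are uniformly placed among its left nodes that are neither queried nor in revealed ports. A query opens a further community only if it hits an unrevealed port. Suppose the query falls in a community with fewer than $s/2$ queried nodes. At least $s/2-6j\ge s/4$ candidate positions remain, so the probability of a hit is at most $24j/s\le1/\tau$.

Each node lies in at most two communities. So among $q$ queries, at most $4q/s$ communities receive $s/2$ or more, and each of these leads to at most six openings. The expected number of open communities is therefore at most $1+q/\tau+24q/s\le1+2q/\tau$. With probability at least $0.99$, the number of exposed links is at most

$$k=600(1+2q/\tau).$$

*Few links reveal little.* Assume $k\le m_0/8$, and stop before more than $k$ links are exposed. Consider exposing a link in matching $i$, when $e$ links of that matching are already exposed. Let $o\le k$ be the number of previously encountered communities on the opposite side whose $i$th link is unexposed.

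The other endpoint is one of these with probability $p_b=o/(m_b-e)$, and is then uniform among them. Otherwise it is a community not encountered before. Name communities in order of discovery. Apart from this binary choice, all revealed information has the same conditional law in $G_0$ and $G_1$.

We have $p_1\le8k/(3m_0)\le1/3$ and $p_1-p_0=p_1\Delta/(m_0-e)$. Each exposure thus contributes at most $6k\Delta^2/m_0^3$ to the divergence. The distance between the views is at most

$$0.01+\sqrt{3k^2\Delta^2/m_0^3}.\tag{11}$$

Finally, take $\Delta=\lceil4\epsilon m_0\rceil$, which gives (a). By Equation (10), $\epsilon^2m_0$ is at least a large constant, so $\Delta\le5\epsilon m_0$. Let $q$ be a small multiple of $\tau\sqrt{m_0}/\epsilon$. Then $k\le m_0/8$, and Equation (11) is at most $0.01+9k\epsilon/\sqrt{m_0}\le0.1$. Since $m_0=\Theta(n/(\tau+d))$, this proves (c). □

## REFERENCES

Anna Ben-Hamou, Roberto I. Oliveira, and Yuval Peres. 2018. Estimating graph parameters with random walks. *Math. Stat. Learn.* 1, 375–399.

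Itai Benjamini and Ben Morris. 2007. The birthday problem and Markov chain Monte Carlo. arXiv:math/0701390.

Lorenzo Beretta and Jakub Tětek. 2022. Better sum estimation via weighted sampling. In *SODA*. arXiv:2110.14948.

Gerandy Brito, Ioana Dumitriu, and Kameron Decker Harris. 2022. Spectral gap in random bipartite biregular graphs and applications. *Combin. Probab. Comput.* 31, 2.

Andrei Z. Broder, Anna R. Karlin, Prabhakar Raghavan, and Eli Upfal. 1994. Trading space for time in undirected s-t connectivity. *SIAM J. Comput.* 23, 2.

Flavio Chierichetti and Shahrzad Haddadan. 2018. On the complexity of sampling vertices uniformly from a graph. In *ICALP*. arXiv:1710.08815.

Kai-Min Chung, Henry Lam, Zhenming Liu, and Michael Mitzenmacher. 2012. Chernoff-Hoeffding bounds for Markov chains: Generalized and simplified. In *STACS*. 124–135.

Oded Goldreich and Dana Ron. 2000. On testing expansion in bounded-degree graphs. *ECCC* TR00-020.

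Varun Kanade, Frederik Mallmann-Trenn, and Victor Verdugo. 2017. How large is your graph? In *DISC*. 34:1–34:16.

Liran Katzir and Stephen J. Hardiman. 2015. Estimating clustering coefficients and size of social networks via random walk. *ACM Trans. Web* 9, 4, Article 19.

Liran Katzir, Edo Liberty, and Oren Somekh. 2011. Estimating sizes of social networks via biased sampling. In *WWW*. 597–606.

Maciej Kurant, Carter T. Butts, and Athina Markopoulou. 2012. Graph size estimation. arXiv:1210.0460.

David A. Levin, Yuval Peres, and Elizabeth L. Wilmer. 2008. *Markov Chains and Mixing Times*. American Mathematical Society.

Laurent Massoulié, Erwan Le Merrer, Anne-Marie Kermarrec, and Ayalvadi Ganesh. 2006. Peer counting and sampling in overlay networks: Random walk methods. In *PODC*. 123–132.

Doron Puder. 2015. Expansion of random graphs: New proofs, new results. *Invent. Math.* 201, 3.

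Bruno F. Ribeiro and Donald F. Towsley. 2010. Estimating and sampling graphs with multidimensional random walks. In *Internet Measurement Conference*. 390–403.

Paul C. van Oorschot and Michael J. Wiener. 1999. Parallel collision search with cryptanalytic applications. *J. Cryptology* 12, 1.
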